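# The Sharp Convergence Rate of SDE-DPM-2 under Minimal Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

SDE-DPM-2 is a widely used stochastic sampler for diffusion models that makes one score evaluation per step. Its known Kullback–Leibler (KL) discretization error after $N$ steps in dimension $d$ is $\tilde O(d^3/N^2)$, assuming smooth scores and accurate score derivatives. We prove the bound $\tilde O(d^4/N^4)$ for the early-stopped target, assuming only a finite second moment and an $L^2$-accurate score. This reduces the number of steps for KL divergence $\tilde O(\epsilon_0^2)$ from $\tilde O(d^{3/2}/\epsilon_0)$ to $\tilde O(d/\sqrt{\epsilon_0})$. For the data-prediction form, SDE-DPM-Solver++(2M), the intrinsic dimension of the data replaces $d$. We also construct a target on which the error with exact scores matches the upper bound up to one logarithmic factor. Both bounds hold for SDE-DPM-$n$ for every fixed $n\ge2$, so higher-order extrapolation does not improve the worst-case rate.

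## 1 Introduction

A diffusion model generates samples by discretizing a backward stochastic differential equation (SDE) whose drift contains a learned score. First-order samplers freeze the network output during each step. SDE-DPM-2 (Lu et al., 2022) extrapolates its last two values, which needs no additional evaluation.

For first-order stochastic samplers, Benton et al. (2024) reached KL divergence $\tilde O(\epsilon_0^2)$ in $\tilde O(d/\epsilon_0^2)$ steps, and Jain & Zhang (2025) in $\tilde O(d/\epsilon_0)$ steps. Both use only a second moment and $L^2$ score accuracy, which we call the minimal assumptions. For SDE-DPM-2, Theorem 3.1 of the paper [A] gives $\tilde O(d^{3/2}/\epsilon_0)$ steps. It also assumes bounds on second derivatives of the true score and accuracy of first derivatives of the estimate. Jiao et al. (2026) showed that the pathwise order of the data-prediction form is only one.

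Faster rates under minimal assumptions have required new algorithms. Li & Cai (2024) obtained $\tilde O(d^{5/4}/\sqrt{\epsilon_0})$ with a clipped scheme. Jain & Yin (2026) obtained $\tilde O(d/\sqrt{\epsilon_0})$ with three evaluations per step, which is the best bound we know for a second-order scheme. Rejection-based samplers achieve polylogarithmic dependence on accuracy (Chen et al., 2026) and, with sufficiently accurate scores, dependence $\sqrt d$ on dimension (Wang & Zhang, 2026). These results leave open how fast SDE-DPM-2 itself converges.

**Our Contributions**

1. We prove that SDE-DPM-2 has KL discretization error $\tilde O(d^4/N^4)$ under minimal assumptions. The proof treats the finite-difference update itself.
2. For SDE-DPM-Solver++(2M), we replace $d$ by an intrinsic dimension $d_\star\le d$. This improves the leading term of Jain & Yin by the factor $(d/d_\star)^4$, with one evaluation per step.
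3. We prove a lower bound that matches in both $d$ and $N$. It holds with exact scores.
4. We prove both bounds for every order $n\ge2$, which answers the question about SDE-DPM-3 raised in [A].

We do not improve the query complexity of rejection-based samplers. Our lower bound shows that SDE-DPM-$n$, on the grid considered here, cannot attain it.

Section 2 defines the samplers and Section 3 states the results. Section 4 reduces them to statements proved in the appendices. Section 5 treats the variance exploding (VE) process, and Section 6 concludes.

## 2 Preliminary

We write $|\cdot|$ for the Euclidean or Frobenius norm, "$:$" for the inner product of tensors, and $\|\cdot\|_q$ for the $L^q$ norm. Implicit constants depend only on the order $n$ and on moment exponents.

### 2.1 Forward Process

Let $X\sim p_0$ on $\mathbb R^d$. Let $p_\tau$ be the law of $x_\tau$, where $dx_\tau=-x_\tau d\tau+\sqrt2\,dw_\tau$ and $x_0=X$. Write $\gamma_d=\mathcal N(0,I_d)$. We use the stochastic localization coordinates (Eldan, 2013; Montanari, 2023)
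$$t=\frac1{e^{2\tau}-1},\qquad Y_t=\sqrt{t(1+t)}\,x_\tau=tX+B_t,$$
where $B$ is a Brownian motion independent of $X$. Sampling runs in the direction of increasing $t$.

### 2.2 Backward Process

Put $m(t,y)=\mathbb E[X\mid Y_t=y]$ and $\Sigma=\nabla m$, the posterior covariance. A subscript $t$ on a function means evaluation at $(t,Y_t)$. The backward SDE is
$$dY_t=m_t\,dt+dW_t,\tag1$$
where $W$ is a Brownian motion in the filtration $(\mathcal F_t)$ of $Y$. We denote its path law by $P$ and put $\mathcal L=\partial_t+m\cdot\nabla+\frac12\Delta$. Since $m_t$ is a martingale, $\mathcal Lm=0$.

Tweedie's formula reads $\nabla\log p_\tau(x)=e^\tau(t\,m(t,y)-y)$. The same relation converts a score estimate $\hat s$ into a denoiser $\hat m$.

### 2.3 Discretization of Backward Process

Fix $T\ge1$ and $0<\delta\le1/5$. We use the grid $T=\tau_0>\dots>\tau_N=\delta$ that is uniform in log signal-to-noise ratio:
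$$t_k=t_0e^{kh},\qquad h=\frac\Lambda N,\qquad \Lambda=\log\frac{t_N}{t_0}\in\Big[1,\ 2T+\log\frac1\delta\Big].$$
Put $\Delta_k=t_{k+1}-t_k$ and $h_k=\tau_k-\tau_{k+1}$. Let $\hat s_k,\hat m_k$ be the estimates at the $k$th iterate, and let $z_k\sim\gamma_d$ be independent.

**The score form.** SDE-DPM-$n$ solves $dx=(x+2\bar s)\,dr+\sqrt2\,dw$ on each step. Here $r=T-\tau$, and $\bar s$ is the polynomial in $\tau$ interpolating $\hat s_k,\dots,\hat s_{k-n+1}$. For $n=2$ this is the scheme of [A]:
$$\hat x_{k+1}=e^{h_k}\hat x_k+2(e^{h_k}-1)\hat s_k+2(e^{h_k}-h_k-1)\frac{\hat s_k-\hat s_{k-1}}{h_{k-1}}+\sqrt{e^{2h_k}-1}\,z_k.$$

**The data form.** Let $\ell_0,\dots,\ell_{n-1}$ be the Lagrange basis for the nodes $0,-1,\dots,1-n$, and put $\sigma=(t-t_k)/\Delta_k$. This form replaces the drift in (1) by $\sum_j\ell_j(\sigma)\hat m_{k-j}$. For $n=2$ it is SDE-DPM-Solver++(2M):
$$\hat Y_{k+1}=\hat Y_k+\Delta_k\big(\tfrac32\hat m_k-\tfrac12\hat m_{k-1}\big)+\sqrt{\Delta_k}\,z_k.$$

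Both forms start from $\hat x_0\sim\gamma_d$ and set $\hat m_{-j}=\hat m_0$ for $j\ge1$. For SDE-DPM-Solver++(2M), this is the usual first-order first step. In the score form, we run the forward process from $\hat x_0$ to obtain $\hat x_{-j}$ at times $\tau_{-j}$, and compute $\hat s_{-j}$ from $\hat m_{-j}$ by Tweedie's formula.

Each form makes exactly $N$ evaluations. We write $\hat q$ for the law of $\hat x_N$.

## 3 Main Results

### 3.1 Upper Bound for SDE-DPM-2 and Higher Orders

**Assumption 1.** $\mathbb E|X|^2\le M_2$.

**Assumption 2.** $\displaystyle\frac1T\sum_{k=0}^{N-1}h_k\,\mathbb E_{p_{\tau_k}}|\hat s(x,\tau_k)-\nabla\log p_{\tau_k}(x)|^2\le\epsilon_0^2$.

The estimate need only be measurable. Let $\mathsf N(\varrho)$ be the number of balls of radius $\varrho$ needed to cover the support of $p_0$. Following Chen et al. (2026), up to a constant factor, define
$$d_\star=\min\Big\{d,\ \inf_{\varrho\ge0}\big(1+\log\mathsf N(\varrho)+t_N\varrho^2\big)\Big\}.$$
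For the score form set $D=d$. For the data form let $D$ be any number in $[d_\star,d]$.

**Theorem 3.1.** *Fix $n\ge2$. Under Assumptions 1 and 2, if $N\ge D\Lambda^2$, then SDE-DPM-$n$ satisfies*
$$\mathrm{KL}(p_\delta\|\hat q)\lesssim(M_2+d)e^{-2T}+T\epsilon_0^2+\frac{D^4\Lambda^5}{N^4}+\Big(\frac{D\Lambda^2}N\Big)^8.$$
*For $\epsilon_0\le1$, the divergence is therefore $O(T\epsilon_0^2)$ when $T=1+\frac12\log\frac{M_2+d}{\epsilon_0^2}$ and*
$$N=\big\lceil D\Lambda^{5/4}\epsilon_0^{-1/2}+D\Lambda^2\epsilon_0^{-1/4}\big\rceil=\tilde O(D/\sqrt{\epsilon_0}).$$

**Remark.** The first two terms come from initialization and score estimation. The last term is at most the third once $N\ge D\Lambda^3$.

Early stopping is necessary in general, because $p_0$ may be singular. It can be removed for regular targets, including the nondegenerate Gaussian mixtures considered in [A].

**Corollary 3.2.** *Suppose also that $p_0$ has finite Fisher information $\mathcal I$. The law $\hat q^+$ of $e^\delta\hat x_N+\sqrt{e^{2\delta}-1}\,z_N$ satisfies*
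$$\mathrm{KL}(p_0\|\hat q^+)\le\mathrm{KL}(p_\delta\|\hat q)+O(\delta\mathcal I).$$

Taking $\delta=\min\{1/5,\epsilon_0^2/\mathcal I\}$ gives $\tilde O(d/\sqrt{\epsilon_0})$ steps, with only logarithmic dependence on $\mathcal I$.

For comparison, the discretization term in [A] is $C_2d^3T^3/N^2$ on a grid uniform in $\tau$, where $C_2$ bounds $\mathbb E|\nabla^3\log p_\tau|^2$. Theorem 3.1 of Jain & Yin (2026) has the term $d^4\Lambda^5/N^4$ for their three-evaluation scheme. Their result requires only $N\gtrsim d\Lambda$, which is milder than our condition by a logarithmic factor when $D=d$.

### 3.2 A Matching Lower Bound

**Theorem 3.3.** *Fix $n\ge2$. There are $c,C>0$ such that, for every $d\ge C$, some $p_0$ on $\mathbb R^d$ with $M_2\le Cd$ has the following property. If $\Lambda\le cd$ and $N\ge Cd\Lambda^4$, then either form of SDE-DPM-$n$ with exact scores satisfies*
$$\mathrm{TV}(p_\delta,\hat q)\ge c\Big(\frac{d\Lambda}N\Big)^2-C\sqrt d\,e^{-T}.$$

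**Remark.** In this range, suppose that $d$ is large and $T\ge2\log N$, so that initialization is negligible. Pinsker's inequality and Theorem 3.1 give, for exact scores,
$$\frac{d^4\Lambda^4}{N^4}\lesssim\sup_{p_0:\,M_2\le Cd}\mathrm{KL}(p_\delta\|\hat q)\lesssim\frac{d^4\Lambda^5}{N^4}.$$
Both exponents are thus optimal, and they are the same for SDE-DPM-2 and SDE-DPM-3.

## 4 Proof Sketch

Put $\eta=hD$ and $\zeta=\eta\Lambda=D\Lambda^2/N$, so that $h\le\eta\le\zeta\le1$.

Comparing whole paths by Girsanov's theorem gives a discretization error of order $\zeta$. The final marginal is more accurate because it depends only on the conditional mean of the drift error given the current state. This projection goes back to Gyöngy (1986), and Mou et al. (2022) used it for the Euler scheme. We use it to capture a cancellation between consecutive steps.

### 4.1 Comparison of Update Schemes

Let $\kappa=0$ for the data form and $\kappa=1$ for the score form. Put $H_t=t^\kappa m_t-\kappa Y_t$, and define $\hat H_k$ in the same way from $\hat m_k$. By Lemma B.1, both schemes solve, on $[t_k,t_{k+1})$,
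$$dY=\Big[\frac{\kappa Y}t+t^{-\kappa}\sum_{j=0}^{n-1}\omega_j(t)\hat H_{k-j}\Big]dt+dW,\tag2$$
with weights satisfying
$$\omega_j(t)=\ell_j(\sigma)+O(h),\qquad \sum_j\omega_j(t)=1+O(\kappa h^2).\tag3$$
Let $\hat Q$ be the law of this process, completed on $[0,t_0]$ by a Brownian bridge from $0$. Its drift is $m_t+\xi_t+a_t$, where
$$\xi_t=t^{-\kappa}\Big[H_{t_k}-H_t+\sum_{j\ge1}\omega_j(H_{t_{k-j}}-H_{t_k})\Big],$$
$$a_t=t^{-\kappa}\Big[\sum_j\omega_j(\hat H_{k-j}-H_{t_{k-j}})+\Big(\sum_j\omega_j-1\Big)H_{t_k}\Big].$$
Set $\xi_t=0$ for $t<t_0$. The extrapolation error $\xi$ involves only true scores.

### 4.2 KL Divergence Decomposition

Under $P$, let $\vartheta$ be the first time that $\exp(\int_0^t\xi\cdot dW-\frac12\int_0^t|\xi|^2ds)$ leaves $(\frac12,2)$. Let $\rho_t$ be this process stopped at $\vartheta$. Define
$$\tilde Q=\rho_{t_N}P,\qquad\tilde\xi_t=\xi_t1_{\{t<\vartheta\}},\qquad w_t=\mathbb E[\rho_t\mid Y_t].$$
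Under $\tilde Q$ the drift is $m+\tilde\xi$. The symbols $\mathbb E$ and $\tilde{\mathbb E}$ denote expectations under the true law and under $\tilde Q$.

**Proposition 4.1.** *We have $\mathrm{KL}(p_\delta\|\hat q)\lesssim\mathrm{KL}(\tilde Q\|\hat Q)+\mathbb E(w_{t_N}-1)^2$ and*
$$\mathrm{KL}(\tilde Q\|\hat Q)\lesssim\mathrm{KL}(p_T\|\gamma_d)+t_0M_2+T\epsilon_0^2+\kappa h^4d\Lambda+\zeta^8.$$

**Proposition 4.2.** $\mathbb E(w_{t_N}-1)^2\lesssim\Lambda\eta^4+\zeta^8$.

These propositions give Theorem 3.1 (Appendix C.1).

### 4.3 The Leading Error Term

For a Borel set $\mathcal C$, let $\pi(t,y)=\mathbb P(X\in\mathcal C\mid Y_t=y)$. Put $\beta_2=-5/12$ and $\beta_n=0$ for $n\ge3$, and define
$$\Theta=\beta_n\big(\nabla^2m:\nabla^3\pi-2\Sigma^2:\nabla^2\pi\big)+\tfrac1{24}\Sigma^2:\nabla^2\pi.$$
The next result is an expansion in the style of Talay & Tubaro (1990), with a remainder that is uniform over targets.

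**Proposition 4.3.** *If $\zeta\le\Lambda^{-2}$, then*
$$\tilde{\mathbb E}\pi_{t_N}-\mathbb E\pi_{t_N}=h^2\int_{t_0}^{t_N}t^2\,\mathbb E\Theta_t\,dt+O\big(\Lambda\eta^2(\sqrt\zeta+1/D)\big).$$

**Lemma 4.4.** *For all large $d$ there are $p_0$ and $\mathcal C$ with $M_2\lesssim d$ and*
$$\Big|\int_{1/2}^2t^2\,\mathbb E\Theta_t\,dt\Big|\gtrsim d^2,\qquad\operatorname{Var}\pi_{1/2}+\mathbb E[\pi_2(1-\pi_2)]\lesssim\frac1d.$$

The target is a Gaussian mixed with a random codebook that becomes detectable near $t=1$. Xun & Price (2026) and Wang & Zhang (2026) used random codebooks with specially constructed score errors to prove query lower bounds. Here the scores are exact, and the error arises because the posterior changes quickly when a codeword is detected. Theorem 3.3 is deduced in Appendix C.3.

## 5 Discussion of VE-SDE DPMs

The VE process has marginals $p^v=p_0*\mathcal N(0,vI_d)$. With $v=1/t$, its state is $Y_t/t$ and its score is $H_t$ for $\kappa=1$.

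Extrapolating this score polynomially in $v$ gives (2), with the Lagrange basis in $v$ as weights. These weights sum to one. They equal $\ell_j+O(h)$ because $dv/dt$ varies by a factor $1+O(h)$ over $n$ steps. Starting from $\mathcal N(0,v_0I_d)$ costs at most $M_2/(2v_0)$ in KL, by convexity. Finally, $\Delta_k|\hat m-m|^2\asymp(v_k-v_{k+1})|\hat s-\nabla\log p^{v_k}|^2$. The proofs of Propositions 4.1 and 4.2 therefore give the following.

**Corollary 5.1.** *Use a geometric variance grid with $\Lambda=\log(v_0/v_N)\ge1$ and $N\ge d\Lambda^2$, and fill the initial history as in Section 2.3. Under Assumption 1, the VE form of SDE-DPM-$n$ satisfies*
$$\mathrm{KL}(p^{v_N}\|\hat q)\lesssim\frac{M_2}{v_0}+\sum_{k<N}(v_k-v_{k+1})\mathbb E_{p^{v_k}}|\hat s-\nabla\log p^{v_k}|^2+\frac{d^4\Lambda^5}{N^4}+\Big(\frac{d\Lambda^2}N\Big)^8.$$

The VE complexity in [A] sets the initialization error aside. Here it can be made small at logarithmic cost.

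## 6 Conclusion and Discussion

On the log signal-to-noise grid, the worst-case KL discretization error of SDE-DPM-2 is $\tilde\Theta(d^4/N^4)$. Neither smooth data nor accurate score derivatives are needed, and the data form adapts to intrinsic dimension. Higher-order extrapolation removes the term with coefficient $\beta_n$ from $\Theta$, but leaves the term with coefficient $1/24$. We have not treated other grids or closed the remaining factor $\Lambda$.

## A Comparison with Other Solvers

The table lists bounds for second-order schemes, omitting logarithms.

| Solver | Minimal assumptions | Steps for KL $\tilde O(\epsilon_0^2)$ |
|---|---|---|
| SDE-DPM-2, as analyzed in [A] | no | $C_2^{1/2}d^{3/2}/\epsilon_0$ |
| Li & Cai (2024) | yes | $d^{5/4}/\sqrt{\epsilon_0}$ |
| Jain & Yin (2026), three evaluations per step | yes | $d/\sqrt{\epsilon_0}$ |
| SDE-DPM-2, Theorem 3.1 | yes | $d/\sqrt{\epsilon_0}$ |
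| SDE-DPM-Solver++(2M), Theorem 3.1 | yes | $d_\star/\sqrt{\epsilon_0}$ |

## B Useful Lemmas

We use the Doob and Burkholder–Davis–Gundy (BDG) inequalities for Hilbert-space-valued martingales. Their constants do not depend on dimension.

**Lemma B.1.** *Both forms satisfy (2) and (3). With $A=\Sigma-\kappa I_d/t$, we have $\xi_t=\int c(t,s)A_s\,dW_s$, where $c(t,\cdot)=0$ for $t<t_0$ and, for $t\in[t_k,t_{k+1})$,*
$$c(t,s)=-(s/t)^\kappa\Big[1_{(t_k,t]}(s)+\sum_{j\ge1}\omega_j(t)1_{(t_{k-j},t_k]}(s)\Big].$$
*Define*
$$\mu_0=\int c(t,s)\,ds,\quad\mu_1=\int c(t,s)(s-t)\,ds,\quad\mu_2=\int_{r\le t}\int c(r,s)c(t,s)\,ds\,dr.$$
*Then $\mu_0=O(h^2t)$ and $\mu_1,\mu_2=O(h^2t^2)$. For $k\ge n$ and $i=1,2$, we have $\mu_i=h^2t^2(\mu_i^\circ(\sigma)+O(h))$, where the $\mu_i^\circ$ are bounded, $\int_0^1\mu_1^\circ=\beta_n$ and $\int_0^1\mu_2^\circ=1/24$.*

*Proof.* For the data form, (2) and (3) are immediate. For the score form, $dr=dt/(2t(1+t))$, and the change of variables gives the drift $Y/t+e^{-\tau}\bar s/t$. Since $\hat s_k=e^{\tau_k}\hat H_k$, we get $\omega_j=e^{\tau_{k-j}-\tau}L_j(\tau)$, where $L_j$ is the Lagrange basis in $\tau$.

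Both $d\tau/dt$ and the step lengths vary by factors $1+O(h)$ over $n$ steps, so $L_j=\ell_j+O(h)$. Also, $\sum_j\omega_j$ is $e^{-\tau}$ times an interpolant of $e^\tau$ at $n\ge2$ nodes within distance $O(h)$. This proves (3).

By (1), $dH_t=t^\kappa A_t\,dW_t$, which gives the formula for $\xi$. Shift time by $t_k$ and divide it by $\Delta_k$. Up to $O(h)$ changes in its values and breakpoints, $c$ becomes
$$c^\circ(\sigma,y)=-\sum_j\ell_j(\sigma)1_{(-j,\sigma]}(y),\qquad0\le\sigma<1,$$
extended by $c^\circ(\sigma+1,y+1)=c^\circ(\sigma,y)$. Exactness of interpolation gives $\int c^\circ dy=-\sum_j\ell_j(\sigma)(\sigma+j)=0$.

Next, $\mu_1^\circ=\frac12\sum_j\ell_j(\sigma)(\sigma+j)^2$. This equals $-\sigma(1+\sigma)/2$ for $n=2$ and vanishes for $n\ge3$.

Finally, periodicity gives
$$\int_0^1\mu_2^\circ=\frac12\int_0^1\Big(\int_{\mathbb R} c^\circ(\sigma,y)\,d\sigma\Big)^2dy.$$
On $(0,1)$ the inner integral is $y$ plus a constant. Its mean is zero by periodicity and $\int c^\circ dy=0$. It therefore equals $y-\frac12$, which gives $1/24$. ∎

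**Lemma B.2.** *For $t\le t_N$ and $q\ge2$, $\|X-m_t\|_q\lesssim\sqrt{D/t}$.*

*Proof.* Conditional Jensen gives $\|X-m_t\|_q\le2\|X-\hat X\|_q$ for any function $\hat X$ of $Y_t$. The choice $\hat X=Y_t/t$ gives $O(\sqrt{d/t})$.

Alternatively, take a $\varrho$-cover. Let $\hat X$ and $X'$ be its centers nearest to $Y_t/t$ and to $X$. Let $\Gamma$ be the maximum of $0$ and of $\langle x-X',B_t\rangle/(\sqrt t\,|x-X'|)$ over centers $x\ne X'$. Given $X$, these variables are standard Gaussians, so $\|\Gamma\|_q\lesssim\sqrt{1+\log\mathsf N(\varrho)}$. The definition of $\hat X$ gives
$$|\hat X-X|^2\le\varrho^2+2\langle\hat X-X',B_t/t\rangle\le\varrho^2+2(|\hat X-X|+\varrho)\Gamma/\sqrt t.$$
Hence $|\hat X-X|\le\varrho+2\Gamma/\sqrt t$. ∎

**Normalized blocks.** A *block* is an interval $I=[t_*/e,t_*]$ with $t_*\le t_N$. The range $[t_0,t_N]$ is covered by $O(\Lambda)$ blocks. The scaling $(t,X,Y)\mapsto(\lambda t,X/\sqrt\lambda,\sqrt\lambda Y)$ preserves the model and quantities such as $|\xi|^2dt$ and $t^2\Theta\,dt$.

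When working on a block, **we scale so that $t_*=D$**. Then $t\asymp D$ and steps have length $\asymp\eta$. All estimates are uniform over blocks, so they extend to intervals $[e^{-O(1)}t_*,t_*]$.

Fix any set $\mathcal C$ as in Section 4.3; for the upper bound it may be empty. On a normalized block, enlarged in this way as needed, put
$$K^{(j)}=|\nabla^jm|+|\nabla^j\pi|,\qquad K=D^{-1/2}+\sum_{j=1}^4K^{(j)},\qquad R=\sup_t|X-m_t|.$$
Differentiating $\mathcal Lm=\mathcal L\pi=0$ gives
$$|\mathcal L\nabla^jm|+|\mathcal L\nabla^j\pi|\lesssim\sum_{i=1}^jK^{(i)}K^{(j+1-i)}.\tag4$$
In particular $\mathcal L\Sigma=-\Sigma^2$. Since $D=d$ when $\kappa=1$, we also have $|A|\lesssim K$ and $|\mathcal LA|\lesssim K^2$.

The next lemma says that $K^2$ has bounded integral even though the block has length $\asymp D$. For $\nabla m$, the bound in expectation is the covariance identity used by Benton et al. (2024). Jain & Zhang (2025) and Jain & Yin (2026) use related identities for higher derivatives.

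**Lemma B.3.** *Every moment of $R$, $\sup_IK_t$ and $\int_IK_t^2dt$ is $O(1)$.*

*Proof.* Lemma B.2 and Doob's inequality for $m_t$ bound $R$. The tensors $\nabla^jm$ and $\nabla^j\pi$ are posterior cumulants, hence fixed sums of tensor products of central moments. Thus
$$K_t^{(j)}\lesssim\mathbb E\big[|X-m_t|^{j+1}+|X-m_t|^j\mid Y_t\big],$$
which has bounded moments at each fixed time. BDG for the martingale $(m_t,\pi_t)$ bounds all moments of $\int_I(K^{(1)})^2$.

Suppose that $\int_I(K^{(i)})^2$ has bounded moments for all $i\le j$. By (4), so does the total variation of the drift of $(\nabla^jm,\nabla^j\pi)_t$. The endpoint values also have bounded moments, and therefore so does the terminal value of the martingale part. That part is a true martingale by the fixed-time bounds. Doob's inequality now controls $\sup_IK^{(j)}$, and BDG controls $\int_I(K^{(j+1)})^2$. Induction finishes the proof. ∎

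**Notation for averaged bounds.** Put $t_-=te^{-2nh}$. The *window* $[t_-,t]$ has length $\asymp\eta$. For a family $F(t,s)$ indexed by $t\in I$ and $s$ in its window, write $F=\mathcal O(a)$ if
$$\int_I\operatorname{avg}_{s\in[t_-,t]}\mathbb E|F(t,s)|^q\,dt\lesssim a^q\qquad\text{for every }q\ge2.$$
This includes families that depend only on $t$. We use four rules.

- **(R1)** If $\Xi$ has all moments $O(1)$, then $\Xi K^j=\mathcal O(1)$ for $j\ge1$, with $K$ evaluated at $s$, $t$ or $t_-$. This follows from Lemma B.3, Hölder and Fubini.
- **(R2)** If $F=\mathcal O(a)$ and $F'=\mathcal O(a')$, then $FF'=\mathcal O(aa')$, and the bound for $FF'$ also holds with $q=1$. This is Cauchy–Schwarz.
- **(R3)** Integrating an $\mathcal O(a)$ family over the window against a bounded deterministic kernel gives $\mathcal O(\eta a)$, by Jensen. An Itô integral of an adapted family gives $\mathcal O(\sqrt\eta\,a)$, by BDG and Jensen.
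- **(R4)** We have $\xi=\mathcal O(\sqrt\eta)$. The increments within a window of $A$, $\nabla^jm$ and $\nabla^j\pi$, for $1\le j\le3$, are $\mathcal O(\sqrt\eta)$. This follows from (4), (R1) and (R3).

**Lemma B.4.** *Let $s\gtrsim1$. Let $F,u$ be smooth tensor fields which, together with their derivatives, have finite moments at $Y_s$. For $j=1,2$,*
$$|\mathbb E[F:\nabla^ju]|\lesssim\|u\|_2\sum_{i=0}^j\|\nabla^iF\|_2,$$
*where all fields are evaluated at $Y_s$. The fields may also depend on $X$ and on further randomness independent of $(X,B_s)$.*

*Proof.* Condition on $X$ and the further randomness, so that $Y_s\sim\mathcal N(sX,sI_d)$. The adjoint of $\nabla$ is $\nabla^*F=F\cdot(y-sX)/s-\operatorname{div}F$. Gaussian integration by parts gives
$$\|\nabla^*F\|_2^2\le\|F\|_2^2/s+\|\nabla F\|_2^2.$$
This proves the case $j=1$. For $j=2$, apply it twice and use $\partial_l\nabla^*F=\nabla^*\partial_lF+F_l/s$. ∎

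**Lemma B.5.** *Let $\mathcal E=\int_{t_0}^{t_N}|\xi_t|^2dt$ and $\mathcal B=\{\vartheta\le t_N\}$. For every $q\ge1$,*
$$\|\mathcal E\|_q\lesssim\zeta,\qquad\big\|\sup_t|\rho_t-1|\big\|_q\lesssim\sqrt\zeta,\qquad\mathbb P(\mathcal B)+\mathbb E[\mathcal E1_{\mathcal B}]\lesssim\zeta^q.$$

*Proof.* On a block, view $\xi=\int c(\cdot,s)A_s\,dW_s$ as a stochastic integral with values in $L^2(I;\mathbb R^d)$. Its quadratic variation is $\lesssim\eta\int K_s^2ds$. BDG and Lemma B.3 give $\|\int_I|\xi|^2\|_q\lesssim\eta$. Summing over blocks proves the first bound.

BDG then gives $\|\sup_t|\log\rho_t|\|_q\lesssim\sqrt\zeta$. On $\mathcal B$ this supremum equals $\log2$. The remaining claims follow from Markov's and Hölder's inequalities. ∎

## C Proofs for the Main Theorems

### C.1 Proof of Theorem 3.1

**Proof of Proposition 4.1.** Tweedie's formula gives $\Delta_k|\hat m-m|^2\asymp h_k|\hat s-\nabla\log p_{\tau_k}|^2$ at time $t_k$. For the initial history, $\mathbb E|m_{t_0}-m_{t_{-j}}|^2\le M_2$, and the steps affected have total length $O(t_0)$. When $\kappa=1$, $H_t=-\mathbb E[B_t\mid Y_t]$, so $\mathbb E|H_t|^2\le td$. With (3), these facts give
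$$\mathbb E\int|a_t|^2dt\lesssim T\epsilon_0^2+t_0M_2+\kappa h^4d\Lambda.$$

Given $Y_{t_0}$, the laws $P$, $\tilde Q$ and $\hat Q$ agree on $[0,t_0]$. After $t_0$, each is equivalent to Wiener measure. For $\hat Q$ this holds step by step, because (2) is a linear SDE given the past. Girsanov's formula and $\rho\le2$ therefore yield
$$\mathrm{KL}(\tilde Q\|\hat Q)=\mathrm{KL}(p_T\|\gamma_d)+\tfrac12\tilde{\mathbb E}\int|a+\xi-\tilde\xi|^2dt\le\mathrm{KL}(p_T\|\gamma_d)+2\,\mathbb E\int|a|^2dt+2\,\mathbb E[\mathcal E1_{\mathcal B}].$$
Lemma B.5 gives the second claim.

For the first claim, write $w=w_{t_N}\in[\frac12,2]$. Let $wz$ be the density of the final marginal of $\hat Q$ relative to that of $P$. For $\phi(z)=z-1-\log z$,
$$\phi(wz)=\phi(z)+\phi(w)+(z-1)(w-1)\lesssim w\phi(z)+(w-1)^2,$$
because $\phi(z)\gtrsim\min\{|z-1|,|z-1|^2\}$. Now $\mathbb E\phi(wz)=\mathrm{KL}(p_\delta\|\hat q)$. Also, $\mathbb E[w\phi(z)]$ is the divergence between the final marginals of $\tilde Q$ and $\hat Q$. Data processing finishes the proof. ∎

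**Proof of Proposition 4.2.** Define
$$J_t=\mathbb E[\rho_t\tilde\xi_t\mid Y_t],\qquad\mathcal J=\int_{t_0}^{t_N}\mathbb E|J_t|^2dt<\infty,\qquad w_*=\max_k|w_{t_k}-1|\le1.$$
For $g\in C_c^\infty$ and fixed $t$, let $u(s,y)=\mathbb E[g(Y_t)\mid Y_s=y]$. Then $\mathcal Lu=0$ and $\|u_s\|_2\le\|g(Y_t)\|_2$. Spatial derivatives of $u$ are bounded by constants depending on $g$ times posterior central moments. This justifies the uses of Itô's formula and Lemma B.4 below.

*Step 1: projection.* Let $M_t=\int_{t_0}^tJ_s\cdot dW_s$. The Itô isometry gives
$$\mathbb E[(\rho_t-1)g(Y_t)]=\int_{t_0}^t\mathbb E[\rho_s\tilde\xi_s\cdot\nabla u_s]\,ds=\mathbb E[M_tg(Y_t)].$$
With the Markov property, this shows
$$w_t-1=\mathbb E[M_t\mid Y_t]=\mathbb E[M_t\mid Y_s,\ s\ge t].$$
Bound $|M_t|$ by $\sup|M|$ and apply Doob's inequality in each time direction, as in Rota (1962). We obtain
$$\mathbb Ew_*^2\le16\,\mathcal J.\tag5$$

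*Step 2: decomposition.* For $t\in[t_k,t_{k+1})$, put $t'=t_{k-n+1}$ and $t''=t_{k-2n+2}$. Both lie in the window. Define
$$S_t=\int_{t'}^t\xi_s\cdot dW_s,\qquad S'_t=\int_{t'}^t(\rho_s-\rho_{t''})\tilde\xi_s\cdot dW_s,\qquad S''_t=\int_{t'}^t(\xi_s-\tilde\xi_s)\cdot dW_s.$$
Since $\rho_t=\rho_{t'}+\rho_{t''}(S_t-S_t'')+S_t'$,
$$\rho_t\tilde\xi_t=\xi_t+S_t\xi_t+\big[(\rho_{t'}-1)+(\rho_{t''}-1)S_t\big]\xi_t+S'_t\xi_t-\rho_{t''}S''_t\xi_t-\rho_t(\xi_t-\tilde\xi_t).$$

On a block, (R2)–(R4) give $S,S''=\mathcal O(\eta)$. They also give $\rho_s-\rho_{t''}=\mathcal O(\eta)$, and hence $S'=\mathcal O(\eta^2)$. Both $S''$ and $\xi-\tilde\xi$ vanish outside $\mathcal B$.

The variable $\xi_t$ depends only on the path from $t'$ onward, and $S_t\xi_t$ only on the path from $t''$ onward. When conditioning on $Y_t$, the Markov property therefore lets us replace $\rho_{t'},\rho_{t''}$ in the square bracket by $w_{t'},w_{t''}$. Use $S^2\le1+S^4$ and $(S'')^2\le1_{\mathcal B}+(S'')^4$, and sum over blocks:
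$$\mathcal J\lesssim\int\|\mathbb E[\xi_t\mid Y_t]\|_2^2\,dt+\int\|\mathbb E[S_t\xi_t\mid Y_t]\|_2^2\,dt+\mathbb E[w_*^2\mathcal E]+\Lambda\eta^5+\mathbb E[\mathcal E1_{\mathcal B}].\tag6$$
We show that each of the two integrals contributes $O(\eta^4)$ per block. Take a vector-valued $g$ with $\|g(Y_t)\|_2\le1$.

*Step 3: the first integral.* The Itô isometry gives $\mathbb E[\xi_t\cdot g(Y_t)]=\int c(t,s)\psi(s)\,ds$, where $\psi(s)=\mathbb E[A_s:\nabla u_s]$. Since $\mathcal L\nabla u=-(\nabla u)\Sigma$,
$$\psi'(s)=\mathbb E\big[\nabla A:\nabla^2u+(\mathcal LA-A\Sigma):\nabla u\big]_s.$$
Lemma B.4 gives $|\psi(s)|+|\psi'(s)|\lesssim\|K_s+K_s^2\|_2$. The kernel is bounded, and $|\mu_0|\lesssim h\eta\le\eta^2$. Hence
$$\Big|\int c(t,s)\psi(s)\,ds\Big|\lesssim|\mu_0|\min_{[t_-,t]}|\psi|+\eta\int_{t_-}^t|\psi'|\lesssim\eta^2\operatorname{avg}_s\|K_s+K_s^2\|_2.$$
Take the supremum over $g$, square, and integrate using (R1). The contribution is $O(\eta^4)$.

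*Step 4: the second integral.* We first freeze the coefficient. For $r\in[t',t]$, put
$$\xi^W_r=A_{t_-}\int c(r,s)\,dW_s,\qquad S^W=\int_{t'}^t\xi^W_r\cdot dW_r.$$
Rules (R3) and (R4) give $\xi-\xi^W=\mathcal O(\eta)$ and $S-S^W=\mathcal O(\eta^{3/2})$.

Define $\xi^B,S^B$ in the same way with $B$ in place of $W$. In the filtration generated by $X$ and $B$, we have $dW=dB+(X-m_s)ds$. Thus $|\xi^W-\xi^B|\lesssim\eta RK_{t_-}=\mathcal O(\eta)$, and
$$S^W-S^B=\int_{t'}^t(\xi^W_r-\xi^B_r)\cdot dB_r+\int_{t'}^t\xi^W_r\cdot(X-m_r)\,dr.$$
The first term is $\mathcal O(\eta^{3/2})$. For the second, $\xi^W_r$ is Gaussian given $\mathcal F_{t_-}$. Conditional Cauchy–Schwarz gives
$$\mathbb E[|\xi^W_r|^qR^q]\lesssim\eta^{q/2}\,\mathbb E[K_{t_-}^q\Xi],\qquad\Xi=\sup_s\mathbb E[R^{2q}\mid\mathcal F_s]^{1/2}.$$
Doob's inequality bounds all moments of $\Xi$, so the second term is also $\mathcal O(\eta^{3/2})$. Consequently
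$$S_t\xi_t=S^B\xi^B_t+\mathcal O(\eta^2).$$

Write $S^B\xi_t^B=\Phi(Y_{t_-})$, where $\Phi(y)$ uses $A(t_-,y)$ and the increments of $B$ in the window. It is quadratic in $A(t_-,y)$. BDG and the product rule give
$$\mathbb E\big[|\Phi(y)|^2+|\nabla\Phi(y)|^2\big]\lesssim\eta^3K(t_-,y)^4.$$
Moreover, $\Phi(y)$ is odd in the increments, so it has mean zero. It therefore has a martingale representation $\Phi(y)=\int_{t_-}^t\varphi_s(y)\,dB_s$. This representation commutes with $\nabla_y$, because $\Phi(y)$ is a finite combination of fixed random variables with smooth coefficients.

Put $\Psi(y)=\int_{t_-}^t\varphi_s(y)\,ds$. Cauchy–Schwarz and the Itô isometry give
$$\mathbb E\big[|\Psi(y)|^2+|\nabla\Psi(y)|^2\big]\lesssim\eta^4K(t_-,y)^4.$$
Now $Y_t=Y_{t_-}+(t-t_-)X+B_t-B_{t_-}$. Integrate by parts in the Brownian increments, and then apply Lemma B.4 at time $t_-$:
$$|\mathbb E[\Phi(Y_{t_-})\cdot g(Y_t)]|=|\mathbb E[\Psi(Y_{t_-}):\nabla g(Y_t)]|\lesssim\eta^2\|K_{t_-}^2\|_2.$$
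By (R1), the second integral contributes $O(\eta^4)$ per block.

*Step 5: closing the estimate.* For any constant $c_0>0$, inequality (5) and Lemma B.5 give
$$\mathbb E[w_*^2\mathcal E]\le16c_0\mathcal J+\mathbb E[\mathcal E1_{\{\mathcal E>c_0\}}]\le16c_0\mathcal J+O(c_0^{-7}\zeta^8).$$
Choose $c_0$ small enough to absorb the first term into the left side of (6). Then $\mathcal J\lesssim\Lambda\eta^4+\zeta^8$, and (5) proves the proposition. ∎

**Proof of Theorem 3.1.** Convexity and the Gaussian KL formula give $\mathrm{KL}(p_T\|\gamma_d)\lesssim(M_2+d)e^{-2T}$. Also $t_0\lesssim e^{-2T}$ and $\kappa h^4d\Lambda\le\Lambda\eta^4=D^4\Lambda^5/N^4$. Combine Propositions 4.1 and 4.2. ∎

### C.2 Proof of Corollary 3.2

Let $v=e^{2\delta}-1$ and $X_v=e^\delta x_\delta=X+\sqrt v\,z$ with $z\sim\gamma_d$. By the chain rule, the last step adds at most
$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(X\mid X_v)\,\|\,\mathcal N(X_v,vI_d)\big).$$
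By Bayes' formula, this is the differential entropy of $X_v$ minus that of $X$. De Bruijn's identity and the monotonicity of Fisher information under convolution bound it by $v\mathcal I/2$. ∎

### C.3 Proof of Theorem 3.3

**Proof of Proposition 4.3.** Put $U=\nabla\pi$ and $V=\nabla^2\pi$. Since $\mathcal L\pi=0$,
$$\tilde{\mathbb E}\pi_{t_N}-\mathbb E\pi_{t_N}=\int_{t_0}^{t_N}\tilde{\mathbb E}[\tilde\xi_t\cdot U_t]\,dt.$$
Work on a normalized block. In this proof, remainders in identities between expectations are measured in $L^1(I,dt)$, after averaging over any free window variable. The $\mathcal O$ bounds also hold under $\tilde Q$, because $\rho\le2$.

The hypothesis implies $\eta\ge\zeta^{3/2}$. Lemma B.5 and (R1) then give $1_{\mathcal B}K=\mathcal O(\eta^q)$ for every $q$. Each occurrence of $\tilde\xi$ below is multiplied by a factor bounded by a multiple of $K$. We may therefore replace $\tilde\xi$ by $\xi$ at a cost of $O(\eta^3)$, which we omit.

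Let $\xi_t^r=\int_{t_-}^rc(t,s)A_s\,dW_s$. Under $\tilde Q$, $dW=d\tilde W+\tilde\xi\,ds$ for a Brownian motion $\tilde W$. For a vector field $F$, Itô's formula gives
$$\tilde{\mathbb E}[\xi_t^r\cdot F_r]=\int_{t_-}^r\tilde{\mathbb E}\Big[c(t,s)A:\nabla F+c(t,s)\,\xi_s\cdot AF+\xi_t^s\cdot\mathcal LF+\xi_t^s\cdot(\nabla F)\xi_s\Big]ds,\tag7$$
with fields evaluated at time $s$. For $F=\Sigma U$ or $F=AU$, rules (R1)–(R4) reduce this to
$$\tilde{\mathbb E}[\xi_t^r\cdot F_r]=\Big(\int_{t_-}^rc(t,s)\,ds\Big)\tilde{\mathbb E}[A:\nabla F]_t+O(\eta^{3/2}).\tag8$$
This also holds at $r=t$.

Apply (7) with $F=U$ and $r=t$, noting that $\mathcal LU=-\Sigma U$. We evaluate its four terms.

1. The derivative of $s\mapsto\tilde{\mathbb E}[A:V]_s$ is $\tilde{\mathbb E}[\mathcal L(A:V)+\xi\cdot\nabla(A:V)]_s$. By (R2) and (R4), it equals $\tilde{\mathbb E}[\mathcal L(A:V)]_t+O(\sqrt\eta)$. Since $\mu_0=O(\eta^2/D)$, the first term is $\mu_1\tilde{\mathbb E}[\mathcal L(A:V)]_t+O(\eta^{5/2}+\eta^2/D)$.
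2. Equation (8) at the right endpoint gives $\tilde{\mathbb E}[\xi_s\cdot(AU)_s]=O(\eta^{3/2})$. The second term is therefore $O(\eta^{5/2})$.
3. We have $\int_{t_-}^t\int_{t_-}^rc(t,s)\,ds\,dr=-\mu_1$. By (8), the third term is $\mu_1\tilde{\mathbb E}[A:\nabla(\Sigma U)]_t+O(\eta^{5/2})$.
4. In the fourth term, only $s\ge t'$ contributes. Freeze $A$ and $V$ at $t_-$, and replace $W$ by $\tilde W$ in $\xi_t^s$ and $\xi_s$. The cost is $O(\eta^{5/2})$ by (R2)–(R4). The Itô isometry and (R4) then give $\mu_2\tilde{\mathbb E}[A^2:V]_t+O(\eta^{5/2})$.

Differentiating $\mathcal LU=-\Sigma U$ yields
$$\mathcal L(A:V)+A:\nabla(\Sigma U)=\nabla^2m:\nabla^3\pi+(\mathcal LA-A\Sigma):V.$$
The definition of $A$ gives $|\mathcal LA-A\Sigma+2\Sigma^2|+|A^2-\Sigma^2|\lesssim K/D$. Replacing $\tilde{\mathbb E}$ by $\mathbb E$ in the leading terms costs $O(\eta^2\sqrt\zeta)$, by Lemma B.5 and (R1). Therefore
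$$\tilde{\mathbb E}[\tilde\xi_t\cdot U_t]=\mu_1\mathbb E[\nabla^2m:\nabla^3\pi-2\Sigma^2:V]_t+\mu_2\mathbb E[\Sigma^2:V]_t+O\big(\eta^2(\sqrt\zeta+1/D)\big).$$

Let $f(t)$ be either expectation on the right. Itô's formula and Lemma B.3 give $\sup_I|f|+\int_I(|f|+|f'|)\lesssim1$. By Lemma B.1, averaging over each step replaces $\mu_1$ by $\beta_nh^2t^2$ and $\mu_2$ by $h^2t^2/24$, with error $O(\eta^3)$ per block. The first $n$ steps also contribute $O(\eta^3)$. Sum over blocks. ∎

**Proof of Lemma 4.4.** We use the original time scale and $D=d$. Let $b>0$ be a small constant and $L=\lceil2^{d/2}\rceil$. Draw $x_1,\dots,x_L$ independently from $\gamma_d$, and set
$$p_0=\frac1{1+b}\Big(\gamma_d+\frac bL\sum_i\delta_{x_i}\Big),\qquad\mathcal C=\{x_1,\dots,x_L\}.$$
Let $\varphi_v$ be the $\mathcal N(0,vI_d)$ density, and define
$$\lambda_i=\frac bL\,\frac{\varphi_t(y-tx_i)}{\varphi_{t(1+t)}(y)},\qquad Z=\sum_i\lambda_i,\qquad F=\log(1+Z).$$
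The density of $Y_t$ is $\varphi_{t(1+t)}(1+Z)/(1+b)$. Moreover $\pi=1-e^{-F}$ and $m=y/(1+t)+\nabla F$.

*Step 1: a polynomial expression.* Let $\Theta^\circ$ be $\Theta$ with $\nabla^2F$ in place of $\Sigma$. On a normalized block, this changes $\Sigma^2$ by $O(K/d)$. By Lemma B.3, it changes $\int_{1/2}^2t^2\mathbb E\Theta_t\,dt$ by $O(d)$.

Put $G=\big(d^{-j/2}\nabla^jZ/(1+Z)\big)_{j=1,2,3}$. The chain rule gives
$$(1+Z)\Theta^\circ=d^3\mathcal P(G).$$
Here $\mathcal P$ is a fixed combination of tensor contractions. Each has at least two factors and pairs only indices from different factors. Thus $\mathcal P(0)=0$, and on bounded sets, uniformly in $d$,
$$|\mathcal P(G)-\mathcal P(G')|\lesssim(|G|+|G'|)\,|G-G'|.\tag9$$

Let $\nu$ be the measure that gives $t\in[\frac12,2]$ density $d$, draws $y\sim\varphi_{t(1+t)}$, and draws the codebook independently. For $\mathcal T=d^{-2}\int_{1/2}^2t^2\mathbb E\Theta_t\,dt$, we have
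$$\mathbb E_{\rm code}\mathcal T=\frac1{1+b}\int t^2\mathcal P(G)\,d\nu+o(1).\tag{10}$$
All limits are as $d\to\infty$ with $b$ fixed. Implicit constants in Steps 1–3 do not depend on $b$.

Put $v_i=(x_i-y/(1+t))/\sqrt d$. Then $G=\sum_i\lambda_i\mathsf h_i/(1+Z)$, where $\mathsf h_i=(d^{-j/2}\nabla^j\lambda_i/\lambda_i)_{j\le3}$ consists of the first three Hermite tensors of $v_i$ for covariance $I_d/((1+t)d)$. For bounded $v_i$,
$$\mathsf h_i=(v_i,v_i^{\otimes2},v_i^{\otimes3})+O(d^{-1/2}).$$
Gaussian tails and a union bound give $\mathbb P(\max_i|v_i|>C+u)\le e^{-cd(1+u^2)}$ for $u\ge0$. Quantities bounded by polynomials in $\max_i|v_i|$ therefore contribute $o(1)$ outside $\{\max_i|v_i|\le C\}$. We use this whenever we apply (9).

*Step 2: one codeword.* Let $\mathbb E_*$ refer to the planted law $x_1\sim\gamma_d$, $y=tx_1+B_t$. A change of measure gives
$$L\,\mathbb E f(x_1,y)=b\,\mathbb E_*[f/\lambda_1],\tag{11}$$
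where $x_1$ and $y$ are independent on the left. Under the planted law, $v_1\sim\mathcal N(0,I_d/((1+t)d))$ independently of $y$.

The standard Gaussian vectors $y/\sqrt{t(1+t)}$ and $B_t/\sqrt t$ have coordinatewise correlation $(1+t)^{-1/2}$. Taking their sum and difference shows that
$$\log\lambda_1\overset{\rm law}=\log\frac bL+\frac d2\log(1+t)+\sqrt{\frac t{1+t}}\,\langle z,z'\rangle\tag{12}$$
for independent $z,z'\sim\gamma_d$.

Except with probability $O(e^{-c\sqrt d})$, we have $|\langle z,z'\rangle|\le d^{3/4}$. On that event, the right side of (12) has slope at least $d/7$ on $[\frac12,2]$. It crosses each fixed level at $t=1+o(1)$, with slope $(1+o(1))d/4$. A change of variables and dominated convergence give
$$d\int_{1/2}^2\chi(t)\,\mathbb E_*f(\lambda_1)\,dt\longrightarrow4\chi(1)\int_0^\infty f(\lambda)\frac{d\lambda}\lambda\tag{13}$$
for continuous $\chi$ and bounded $f\in L^1(d\lambda/\lambda)$.

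Let $g_i=\lambda_i\mathsf h_i/(1+\lambda_i)$. Put $\theta=\lambda_1/(1+\lambda_1)$ and $\alpha=\theta(1-\theta)$. In one dimension, with $Z=e^y$, we have
$$F''=\alpha,\qquad F'''=\pi''=\alpha(1-2\theta),\qquad\pi'''=\alpha(1-6\alpha).$$
It follows that
$$\mathcal P(\theta v,\theta v^{\otimes2},\theta v^{\otimes3})=|v|^6(1+\lambda_1)\alpha^2(1-2\theta)\Big[\beta_n(1-8\alpha)+\frac\alpha{24}\Big].$$
For bounded $v_1$, (9) shows that this differs from $\mathcal P(g_1)$ at $v=v_1$ by $O(\theta^2d^{-1/2})$. Also $|v_1|^2=(1+t)^{-1}+O(d^{-1/4})$, except with planted probability $O(e^{-c\sqrt d})$. Equations (11) and (13), with $d\lambda/\lambda=d\theta/\alpha$, now give
$$L\int t^2\mathcal P(g_1)\,d\nu\longrightarrow\frac b2\int_0^1(1-\theta)(1-2\theta)\Big[\beta_n(1-8\alpha)+\frac\alpha{24}\Big]d\theta=\frac b2\Big(\frac{\beta_n}{30}+\frac1{1440}\Big).\tag{14}$$
We used $\int_0^1(1-\theta)(1-2\theta)\,d\theta=\frac16$ and $\int_0^1(1-\theta)(1-2\theta)\alpha\,d\theta=\frac1{60}$. The last bracket in (14) is $-19/1440$ for $n=2$ and $1/1440$ for $n\ge3$.

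*Step 3: interactions between codewords.* Put $\epsilon=b^{1/4}$ and
$$g=\sum_ig_i1_{\{\lambda_i>\epsilon,\ Z-\lambda_i\le\epsilon\}},\qquad G_{\rm small}=\sum_i\lambda_i\mathsf h_i1_{\{\lambda_i\le\epsilon\}}.$$
At most one summand of $g$ is nonzero. By (11) and (13), $\int|g|^2d\nu\lesssim b+o(1)$.

Given $y$, the summands of $G_{\rm small}$ are independent. Its conditional mean is $b\,\mathbb E_*[\mathsf h_11_{\{\lambda_1\le\epsilon\}}\mid y]$. Bessel's inequality for Hermite polynomials bounds the squared norm of this mean by $O(b^2/d)$. Its expected conditional variance is at most $b\,\mathbb E_*[\lambda_1|\mathsf h_1|^21_{\{\lambda_1\le\epsilon\}}]$. By (13),
$$\int|G_{\rm small}|^2d\nu\lesssim b^2+b\epsilon+o(1).$$

Let $\Omega_i=\{\lambda_i>\epsilon,\ Z-\lambda_i>\epsilon\}$. Given $(x_i,y)$, the mean of $Z-\lambda_i$ is at most $b$. Markov's inequality, (11) and (13) give
$$\sum_i\nu(\Omega_i)\le\frac b\epsilon\,L\,\nu(\lambda_1>\epsilon)\lesssim\frac{b^2}{\epsilon^2}+o(1).$$
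Outside $\bigcup_i\Omega_i$, we have $|G-g|\le|G_{\rm small}|+\epsilon|g|$. Hence $\int|G-g|^2d\nu\lesssim b^{5/4}+o(1)$. By (9) and Cauchy–Schwarz,
$$\int|\mathcal P(G)-\mathcal P(g)|\,d\nu\lesssim b^{9/8}+o(1).$$

Finally, $|\mathcal P(g_i)|\lesssim\min\{\lambda_i,1\}^2$ for bounded $v_i$. Replacing $\mathcal P(g)$ by $\sum_i\mathcal P(g_i)$ thus costs $O(b\epsilon+b^2/\epsilon^2)+o(1)$. With (10) and (14),
$$(1+b)\,\mathbb E_{\rm code}\mathcal T=\frac b2\Big(\frac{\beta_n}{30}+\frac1{1440}\Big)+O(b^{9/8})+o(1).$$
Fix $b$ small enough that $|\mathbb E_{\rm code}\mathcal T|\gtrsim1$ for all large $d$. Lemma B.3 gives $|\mathcal T|\lesssim1$ for every codebook. Therefore $|\mathcal T|\gtrsim1$ with probability bounded away from zero.

*Step 4: the endpoints.* At $t=\frac12$, the deterministic part of (12) is at most $-cd$. At $t=2$, it is at least $cd$.

At $t=\frac12$, use $\pi-\frac b{1+b}=\frac{Z-b}{(1+Z)(1+b)}$ and split the sum $Z$ according to whether $\lambda_i>d^{-2}$. With $y$ independent of the codebook,
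$$\mathbb E_{\rm code}\operatorname{Var}\pi_{1/2}\le\mathbb E|Z-b|\le2b\,\mathbb P_*(\lambda_1>d^{-2})+\frac{\sqrt b}d\lesssim\frac1d.$$
At $t=2$, (11) gives
$$\mathbb E_{\rm code}\mathbb E[\pi_2(1-\pi_2)]\le\mathbb E\min\{Z,1\}\le b\,\mathbb E_*\min\{1,1/\lambda_1\}\lesssim\frac1d.$$
Also $\mathbb E_{\rm code}\mathbb E|X|^2=d$. By Markov's inequality with large enough constants, some codebook satisfies all three upper bounds together with $|\mathcal T|\gtrsim1$. ∎

**Proof of Theorem 3.3.** Take the target from Lemma 4.4 and $D=d$. Since $T\ge1$ and $\delta\le1/5$, the range $[t_0,t_N]$ contains $[\frac12,2]$.

We first bound the contribution of the remaining times. On a normalized block, Lemma B.4 with $u=\nabla\pi$ gives $|\mathbb E\Theta_t|\lesssim\|\nabla\pi_t\|_2\|K_t+K_t^2\|_2$. The martingale isometry for $\pi$ gives
$$\int_{[t_0,t_N]\setminus[1/2,2]}\mathbb E|\nabla\pi_t|^2dt\le\operatorname{Var}\pi_{1/2}+\mathbb E[\pi_2(1-\pi_2)]\lesssim\frac1d.$$
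By Cauchy–Schwarz over the $O(\Lambda)$ blocks, these times contribute $O(d^2\sqrt{\Lambda/d})$ to $\int t^2\mathbb E\Theta_t\,dt$.

Since $0\le\pi\le1$,
$$\mathrm{TV}(p_\delta,\hat q)\ge|\tilde{\mathbb E}\pi_{t_N}-\mathbb E\pi_{t_N}|-\mathrm{TV}(\tilde Q,\hat Q).$$
Apply Proposition 4.3 and Lemma 4.4 to the first term. Apply Pinsker's inequality and Proposition 4.1 with $\epsilon_0=0$ to the second. For constants $c_1,C_1>0$,
$$\mathrm{TV}(p_\delta,\hat q)\ge\eta^2\Big[c_1-C_1\Big(\sqrt{\Lambda/d}+\Lambda/d+\Lambda\sqrt\zeta+\Lambda^2\zeta^2\Big)\Big]-C_1\sqrt d\,e^{-T}.$$
The hypotheses give $\Lambda/d\le c$ and $\Lambda^2\zeta\le1/C$. For small $c$ and large $C$, the bracket is at least $c_1/2$. Since $\eta=d\Lambda/N$, the theorem follows. ∎
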